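\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{When does Rosen's theorem hold for quasi-convex games in infinite dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study generalized Nash games in which finitely many players share a compact convex constraint. The strategy sets are closed convex subsets of Hausdorff locally convex spaces, and each loss is continuous on their product and quasi-convex in its player's variable. We show that a strategy set guarantees an equilibrium, or equivalently a projected solution, against all finite-dimensional rivals if, and only if, it has a simple dilation property. An equilibrium exists whenever all the strategy sets have this property. In particular, Rosen's theorem holds in Banach spaces for weakly compact constraints and weakly sequentially continuous quasi-convex losses defined on the whole space. On the other hand, it fails on every infinite-dimensional compact convex strategy set and on the positive cones of $L^q([0,1])$. It fails even when the shared constraint is the unit ball of $\ell^2\times\ell^2$ and the losses are weakly continuous on the product of the two players' unit balls.
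\end{abstract}

\section{Introduction}\label{intro}

In a Nash game \cite{Nash} each player minimizes a loss over a fixed set of strategies. An equilibrium exists when these sets are compact and convex and each loss is continuous and quasi-convex in its player's variable. Thanks to the fixed point theorem of Fan \cite{Fan52} and Glicksberg \cite{Glicksberg}, this is true in every Hausdorff locally convex space. The same holds for the generalized games of Debreu \cite{Debreu} and Arrow and Debreu \cite{Arrow-Debreu}, as long as the feasible set of each player depends continuously on the rivals' strategies.

Rosen \cite{Rosen} considered players who share one compact convex constraint $X\subset\R^n$. The sections of $X$ need not be lower semicontinuous, but he proved that an equilibrium exists if the losses are continuous, and convex in their players' variables, on the product of the projections of $X$. It is not enough to have the losses on $X$ alone, as T\'obi\'as \cite{Tobias} showed. Convexity was later weakened to pseudo-convexity by Facchinei \emph{et al.} \cite{FFP}, to semistrict quasi-convexity by Aussel and Dutta \cite{Aussel-Dutta}, and to quasi-convexity by Bueno \emph{et al.} \cite{BCC}. Unbounded constraints are treated in \cite{CC-Rosen} and non-ordered preferences in \cite{SV23}. All these results are finite-dimensional. Shared constraints also arise in function spaces, for instance in time-dependent games \cite{AGM-16,CZ-2018} and in games governed by differential equations \cite{BH}. For convex losses the dimension is irrelevant, because one can add the losses as in \cite{NI} and apply Fan's minimax inequality \cite{Fan72}. This is not possible for quasi-convex losses.

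The same difficulty appears for the projected solutions of Aussel \emph{et al.} \cite{ASV-2016}. Their existence has been studied in infinite dimension under continuity assumptions on the constraint maps \cite{BC-2021,SV22}. Calder\'on and Cotrina \cite{CC} proved that in Rosen's game the projected solutions are exactly the equilibria, whatever the norm. So for both concepts one has to decide whether Rosen's theorem, like those of Nash and Debreu, survives quasi-convexity and infinite dimension together.

The aim of this work is to answer this question. The answer depends on the strategy sets, that is, on the closed convex sets on which the losses are given. We say that such a set $C$ has the \emph{dilation property} if, whenever $c+B\subset C$ with $B$ compact, convex and symmetric, there is a neighbourhood $V$ of the origin such that $c+2(B\cap V)\subset C$. For finitely many players, a compact convex shared constraint and continuous quasi-convex losses, we prove the following.
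\begin{itemize}
\item If all the strategy sets have the dilation property, an equilibrium exists. We need neither semistrict quasi-convexity, nor interior points of $X$, nor lower semicontinuity of its sections. Whole spaces and finite-dimensional sets have the property.
\item If a strategy set does not have the dilation property, it carries a two-player game without equilibria, in which the rival minimizes a linear loss in the plane. This applies to every infinite-dimensional compact convex set.
\end{itemize}
We also give a game without equilibria whose shared constraint is the unit ball of a Hilbert space, with the weak topology. In contrast with \cite{Tobias}, the losses in our examples are continuous and quasi-convex on the whole product of the strategy sets. To our knowledge, no example of this kind was known.

Section \ref{preli} contains the tools we use and the basic facts about the dilation property. Section \ref{main} has three subsections, devoted to the existence theorem, to the games without equilibria, and to the resulting characterization.

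\section{Preliminaries}\label{preli}

Throughout the paper, a \emph{space} is a real Hausdorff locally convex space. We write $\co(A)$ for the convex hull of $A$ and $t^+=\max\{t,0\}$. A real function on a convex set is \emph{quasi-convex} if its sublevel sets are convex. A \emph{disc} is a non-empty compact convex set $B$ with $B=-B$.

We will use the algebraic form of the separation theorem, see \cite[Chapter 5]{AB}. Let $P$ be a convex subset of a real affine space $A$, with non-empty algebraic interior in $A$, and let $x\in A\setminus P$. Then there is a non-constant affine function $g:A\to\R$ with $g(x)=0$ and $g\le0$ on $P$. No continuity of $g$ is asserted. None is needed in the following form of Fan's lemma either.

\begin{proposition}\label{KKM}
Let $X$ be a non-empty compact convex subset of a space, and let $H:X\times X\to\R$ be affine in its second variable, with $H(x,x)=0$ for all $x$. Then there is $\hat x\in X$ such that, for every $y\in X$, every neighbourhood of $\hat x$ contains some $x\in X$ with $H(x,y)\ge0$.
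\end{proposition}
\begin{proof}
Let $G(y)$ be the closure of $\{x\in X:H(x,y)\ge0\}$. If $x=\sum_i\lambda_iy_i$ is a convex combination of points of $X$, then $\sum_i\lambda_iH(x,y_i)=0$, so $x\in G(y_i)$ for some $i$. By \cite[Lemma 1]{Fan61}, compact sets with this covering property have a common point.
\end{proof}

Let $C$ be a non-empty closed convex subset of a space. We say that $C$ has the \emph{dilation property} if, for every $c\in C$ and every disc $B$ with $c+B\subset C$, there is a neighbourhood $V$ of $0$ such that
\[
c+2(B\cap V)\subset C.
\]
Given a non-empty compact convex set $K\subset C$, a point $c\in K$ is called a \emph{deep point of $K$ in $C$} if, for every $R>0$, there is a neighbourhood $V$ of $0$ such that
\[
c+R\big((K-K)\cap V\big)\subset C.
\]
Any point of $K$ in the interior of $C$ is deep. If $c$ is deep, then $c+\varepsilon(K-K)\subset C$ for all small $\varepsilon>0$, because $K-K$ is bounded. Moreover, by convexity of $C$, the point $(1-\delta)y+\delta c$ is then deep for all $y\in K$ and $\delta\in(0,1]$.

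\begin{proposition}\label{deep}
If $C$ has the dilation property, then every non-empty compact convex set $K\subset C$ has a deep point in $C$.
\end{proposition}
\begin{proof}
First, the factor $2$ in the dilation property can be replaced by any $R>0$. Indeed, suppose that $c+2^k(B\cap V)\subset C$, where we may take $V$ closed, convex and symmetric. Applying the property to the disc $2^k(B\cap V)$, we obtain $V'$ with $c+2^{k+1}(B\cap V\cap2^{-k}V')\subset C$. The claim follows by induction and convexity. It is therefore enough to find $c\in K$ and $\varepsilon>0$ with $c+\varepsilon(K-K)\subset C$: the claim, applied to the disc $\varepsilon(K-K)$, shows that $c$ is deep.

Suppose that there are no such $c$ and $\varepsilon$. Let $\eta>0$, and let $\bar y$ be the average of $n$ given points of $K$. There are $x,y\in K$ with $\bar y+\frac{\eta}{n}(x-y)\notin C$. Hence some continuous affine function $h$, non-negative on $C$, satisfies
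\[
0\le h(\bar y)<\frac{\eta}{n}\big(h(y)-h(x)\big)\le\frac{\eta}{n}\max_Kh.
\]
If we normalize $\max_Kh=1$, then $h<\eta$ at each of the $n$ given points. Starting from any $y_1\in K$, we thus obtain points $y_k\in K$ and continuous affine functions $h_k$, $k\ge2$, with
\[
h_k\ge0\mbox{ on }C,\qquad h_k(y_k)=\max_Kh_k=1,\qquad h_k(y_i)\le2^{-k}\mbox{ for }i<k.
\]
Since $K$ is compact and convex, every series $\sum_i\lambda_iy_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$ converges to a point of $K$. Put $c=\sum_{i\ge1}2^{-i}y_i$ and $v_k=2^{-k}(c-y_k)$. Both $c+v_k$ and $c-v_k$ are series of this type. So $v_k$ belongs to the disc $B=(K-c)\cap(c-K)$, which satisfies $c+B\subset C$. As $v_k\to0$, we get $c+6v_k\in C$ for large $k$. However, $h_k(c)\le3\cdot2^{-k}$, and so for $k\ge3$
\[
h_k(c+6v_k)=h_k(c)-6\cdot2^{-k}\big(1-h_k(c)\big)<0,
\]
which is a contradiction.
\end{proof}

The next result decides the property for the usual strategy sets. For $c\in C$ we write $S_c=(C-c)\cap(c-C)$.

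\begin{proposition}\label{examples}
The following statements hold.
\begin{enumerate}
\item If $S_c$ is a neighbourhood of $0$ in $\spn S_c$ for every $c\in C$, then $C$ has the dilation property. In particular, finite-dimensional closed convex sets and closed affine subspaces have it. In a Banach space with its norm topology, the condition is also necessary.
\item An infinite-dimensional compact convex set does not have the dilation property.
\item For $1\le q\le\infty$, the positive cones of $\ell^q$ and $L^q([0,1])$ do not have the dilation property, either in the norm topology or in the weak topology. For $q=\infty$ the same holds in the weak$^*$ topology.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $V\cap\spn S_c\subset S_c$ and $B$ is a disc with $c+B\subset C$, then $B\subset S_c$ and $2(B\cap\frac12V)\subset S_c$. Conversely, suppose that the condition fails at $c$ in a Banach space. There are $v_k\in\spn S_c\setminus S_c$ with $v_k\to0$. Dividing each by a suitable power of $2$, we may assume that $v_k\in S_c$ and $2v_k\notin S_c$. The closed convex hull of the points $\pm v_k$ is a disc contained in $S_c$, and it violates the property.

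2. Suppose that $C$ is compact and has the property, and put $B=C-C$. By Proposition \ref{deep} there are $c\in C$ and a neighbourhood $V$ of $0$ with $4(B\cap V)\subset C-c\subset B$. Take a finite set $F\subset B$ with $B\subset F+2V$. Then $B\subset F+2(B\cap V)\subset F+\frac12B$. As in Riesz's theorem, $B\subset\spn F+2^{-k}B$ for all $k$, so $B\subset\spn F$.

3. Take $x_k\ge0$ with disjoint supports and $\|x_k\|=2^{-k}$. Put $c=\sum_kx_k$ and $B=\{\sum_k\lambda_kx_k:|\lambda_k|\le1\}$. Then $B$ is a disc, $c+B$ lies in the cone and $x_k\to0$, but $c-2x_k$ is not in the cone.
\end{proof}

\section{The generalized Nash game with a shared constraint}\label{main}

Let $N=\{1,\dots,p\}$ be the set of players. Player $\nu$ has a \emph{strategy set} $D_\nu$, which is a non-empty closed convex subset of a space $E_\nu$, and a loss $\theta_\nu:D\to\R$, where $D=\prod_{\nu\in N}D_\nu$. As usual we write $x=(x^\nu,x^{-\nu})$. The players share a constraint $X\subset D$. We denote by $K_\nu$ the projection of $X$ onto $E_\nu$, and for $x\in X$ we put
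\[
X_\nu(x)=\{y^\nu\in E_\nu:(y^\nu,x^{-\nu})\in X\}.
\]
A point $\hat x\in X$ is a \emph{generalized Nash equilibrium}, or simply an equilibrium, if $\hat x^\nu$ minimizes $\theta_\nu(\cdot,\hat x^{-\nu})$ on $X_\nu(\hat x)$ for every $\nu$. We call these data a \emph{quasi-convex Rosen game} when
\begin{enumerate}
\item $X$ is non-empty, compact and convex,
\item each $\theta_\nu$ is continuous on every compact convex subset of $D$, and
\item each $\theta_\nu(\cdot,x^{-\nu})$ is quasi-convex on $D_\nu$, for all $x\in D$.
\end{enumerate}

Fix any norm on $\prod_\nu E_\nu$. A point $\hat x\in X$ is a \emph{projected solution} if it is a nearest point of $X$ to some Nash equilibrium $\hat y$ of the classical game on the sets $X_\nu(\hat x)$. By \cite[Proposition 3.7]{CC}, projected solutions and equilibria coincide, and the argument given there works in any dimension. Indeed, $\hat x+(\hat y-\hat x)/p$ is the average of the points $(\hat y^\nu,\hat x^{-\nu})\in X$, and its distance to $\hat y$ is $(1-1/p)\|\hat y-\hat x\|$, which forces $\hat y=\hat x$. Hence every statement below about exact equilibria is also a statement about projected solutions.

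We first prove existence, then construct games without equilibria, and finally combine the two.

\subsection{Existence result}

Following \cite{Aussel-Dutta,BCC}, we replace each loss by an affine function that separates the current strategy from the better ones, and we add these functions. In $\R^n$ one takes unit normals and passes to the limit. Here the affine functions may even be discontinuous. The deep points will provide both a suitable normalization and the one estimate that is needed in the limit.

\begin{theorem}\label{existence}
Consider a quasi-convex Rosen game in which $K_\nu$ has a deep point in $D_\nu$ for each $\nu\in N$. Then there exists a generalized Nash equilibrium. In particular, this is so if every $D_\nu$ has the dilation property, or if $X$ meets the interior of $D$.
\end{theorem}
\begin{proof}
For each $\nu$ choose a point of $X$ whose $\nu$-th component is deep, and let $c\in X$ be the average of these $p$ points. Then every $c^\nu$ is deep. Fix $\varepsilon>0$ with $c^\nu+\varepsilon(K_\nu-K_\nu)\subset D_\nu$ for all $\nu$. Let $A_\nu$ be the affine hull of $K_\nu$, and put
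\[
L_\nu=\co\big(K_\nu\cup(c^\nu+\varepsilon(K_\nu-K_\nu))\big),
\]
which is a compact convex subset of $D_\nu\cap A_\nu$. For $x\in X$ define
\begin{align*}
P_\nu(x)&=\{y\in D_\nu\cap A_\nu:\theta_\nu(y,x^{-\nu})<\theta_\nu(x)\},\\
r_\nu(x)&=\min\Big\{1,\ \theta_\nu(x)-\min_{y\in K_\nu}\theta_\nu(y,x^{-\nu})\Big\}.
\end{align*}
The set $P_\nu(x)$ is convex and does not contain $x^\nu$. The function $r_\nu:X\to[0,1]$ is continuous, and it is positive exactly when $P_\nu(x)$ meets $K_\nu$. If $\bar x\in X$ and $z\in K_\nu\cap P_\nu(\bar x)$, then continuity and the compactness of $L_\nu$ give $\delta\in(0,1)$ such that
\begin{equation}\label{robust}
(1-\delta)z+\delta L_\nu\subset P_\nu(x)\quad\mbox{for all }x\in X\mbox{ in a neighbourhood of }\bar x.
\end{equation}

\emph{Step 1.} For each $\nu\in N$ and $x\in X$ there is an affine function $g=g_{\nu,x}:A_\nu\to\R$ such that
\begin{itemize}
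\item[(a)] $g(x^\nu)=0$ and $g\le0$ on $P_\nu(x)$;
\item[(b)] $\sup_{L_\nu}g\le r_\nu(x)$ and $g(c^\nu)\ge-p$, with equality in at least one of the two;
\item[(c)] $|g|\le(p+1)/\varepsilon$ on $K_\nu$.
\end{itemize}
If $r_\nu(x)=0$, take $g=0$. Otherwise, apply \eqref{robust} with $\bar x=x$. It shows that $(1-\delta)z+\delta c^\nu$ is in the algebraic interior of $P_\nu(x)$ in $A_\nu$. So there is a non-constant affine $g$ satisfying (a), and by \eqref{robust} it is bounded above on $L_\nu$. The number
\[
\max\Big\{\frac{\sup_{L_\nu}g}{r_\nu(x)},\ -\frac{g(c^\nu)}{p}\Big\}
\]
is therefore finite. It is also positive. If not, $g(c^\nu)=0$ and $g\le0$ on $c^\nu+\varepsilon(K_\nu-K_\nu)$, and the symmetry of this set would make $g$ constant. Dividing $g$ by this number, we obtain (b). Finally, for $y\in K_\nu$ the points $c^\nu\pm\varepsilon(y-x^\nu)$ lie in $L_\nu$. Hence $g(c^\nu)\pm\varepsilon g(y)\le1$, which gives (c).

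Now let $\hat x\in X$ be the point given by Proposition \ref{KKM} for
\[
H(x,y)=\sum_{\nu\in N}g_{\nu,x}(y^\nu).
\]

\emph{Step 2.} For each $\nu\in N$ and $\eta>0$, we have $g_{\nu,x}(\hat x^\nu)<\eta$ for all $x\in X$ near $\hat x$.

If $r_\nu(\hat x)=0$, this follows from (b) and the continuity of $r_\nu$. Otherwise, take $z\in K_\nu\cap P_\nu(\hat x)$. By \eqref{robust} we may replace $z$ by $(1-\delta)z+\delta c^\nu$, and so assume that $z$ is deep. Fix $R>(p+1)/(\varepsilon\eta)$. For $x$ near $\hat x$, the point
\[
z_x=z+R(\hat x^\nu-x^\nu)\in A_\nu
\]
lies in the compact convex set $D_\nu\cap(z+R(K_\nu-K_\nu))$, and $z_x\to z$ as $x\to\hat x$. By continuity, $z_x\in P_\nu(x)$ for $x$ near $\hat x$. Then (a) gives
\[
g_{\nu,x}(z)+R\,g_{\nu,x}(\hat x^\nu)=g_{\nu,x}(z_x)\le0,
\]
and the claim follows from (c).

\emph{Step 3.} The point $\hat x$ is an equilibrium.

Suppose that $z\in X_\mu(\hat x)\cap P_\mu(\hat x)$ for some player $\mu$. Then $r_\mu(\hat x)>0$. Take $\delta$ as in \eqref{robust}, choose $\lambda\in(0,\frac12]$ with $(p+1)\lambda\le\delta r_\mu(\hat x)/4$, and put
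\[
y=(1-\lambda)(z,\hat x^{-\mu})+\lambda c\in X.
\]
Let $x\in X$ be near $\hat x$, so that $r_\mu(x)\ge r_\mu(\hat x)/2$, and write $g=g_{\mu,x}$. By \eqref{robust} and (a) we have $(1-\delta)g(z)+\delta\sup_{L_\mu}g\le0$. Since $\sup_{L_\mu}g\ge g(x^\mu)=0$, it follows that
\[
g(z)\le-\delta\sup_{L_\mu}g\le0.
\]
If $g(c^\mu)=-p$, then $g(y^\mu)\le-p\lambda$. If not, then $\sup_{L_\mu}g=r_\mu(x)$ by (b), and again
\[
g(y^\mu)\le-\frac{\delta r_\mu(\hat x)}{4}+\lambda\le-p\lambda.
\]
For $\nu\ne\mu$, Step 2 and (b) give
\[
g_{\nu,x}(y^\nu)=(1-\lambda)g_{\nu,x}(\hat x^\nu)+\lambda g_{\nu,x}(c^\nu)\le\frac{\lambda}{p}+\lambda.
\]
Adding these inequalities, we get $H(x,y)\le-\lambda/p$ for all $x\in X$ near $\hat x$. This contradicts the choice of $\hat x$.
\end{proof}

For losses defined everywhere we obtain the following infinite-dimensional version of the theorem of Bueno \emph{et al.}, in the form stated in \cite[Theorem 4.4]{CC-Rosen}.

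\begin{corollary}\label{Banach}
Let $E$ be the product of Banach spaces $E_1,\dots,E_p$, and assume that
\begin{enumerate}
\item $X\subset E$ is non-empty, convex and weakly compact,
\item each $\theta_\nu:E\to\R$ is weakly sequentially continuous, and
\item each $\theta_\nu(\cdot,x^{-\nu})$ is quasi-convex on $E_\nu$, for all $x\in E$.
\end{enumerate}
Then there exists a generalized Nash equilibrium.
\end{corollary}
\begin{proof}
Take $D_\nu=E_\nu$ with the weak topology. By the Eberlein--\v{S}mulian theorem, a weakly sequentially closed subset of a weakly compact set is weakly compact. Hence each $\theta_\nu$ is weakly continuous on weakly compact sets, and Theorem \ref{existence} applies.
\end{proof}

\begin{remark}
In Theorem \ref{existence}, continuity can be replaced by the pseudo-continuity used in \cite{CC}. By a result of Scalzo, see \cite[Proposition 2.1]{CC-Rosen}, a pseudo-continuous function on a connected space is a strictly increasing transform of a continuous one. One defines $r_\nu$ with such a continuous function on $\prod_\mu K_\mu$. The rest of the proof only uses that strict inequalities between values of $\theta_\nu$ persist under small perturbations within a compact convex set.
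\end{remark}

\subsection{Games without equilibria}

The two constructions of this subsection rest on the same idea. Let $u$ be the strategy of player 1. The best reply of player 2 reveals two numbers: a continuous statistic $\alpha$ of $u$, and the amount $\rho$ of the shared constraint that $u$ occupies. We design the loss of player 1 so that no $u$ is optimal for its own pair $(\alpha,\rho)$. This is possible because $\rho$ is only lower semicontinuous in $u$, and because a quasi-convex function may be flat above its minimum. We begin with an explicit case.

\begin{theorem}\label{ball}
Let $U$ be the closed unit ball of $\ell^2$ with the weak topology, and let
\[
X=\{(u,v)\in\ell^2\times\ell^2:\|u\|^2+\|v\|^2\le1\}.
\]
There are continuous functions $\theta_1,\theta_2:U\times U\to\R$, with $\theta_1$ quasi-convex in $u$ and $\theta_2$ convex in $v$, for which there is no generalized Nash equilibrium.
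\end{theorem}
\begin{proof}
Let $e_0,e_1,\dots$ be the canonical basis. The norm $|u|=(\sum_{j\ge0}4^{-j}u_j^2)^{1/2}$ induces the weak topology on $U$, and in this proof $\dist$ refers to it. Put $e(0)=0$ and
\[
e\Big(\frac{1}{k+\tau}\Big)=\cos\Big(\frac{\pi\tau}{2}\Big)e_k+\sin\Big(\frac{\pi\tau}{2}\Big)e_{k+1}\quad\mbox{for integers }k\ge1\mbox{ and }\tau\in[0,1).
\]
The path $e:[0,1]\to U$ is weakly continuous and injective. For $\sigma>0$, $e(\sigma)$ is a unit vector orthogonal to $e_0$.

\emph{Player 2.} Writing $\alpha=u_0^+$, define
\[
\theta_2(u,v)=\dist\big(v,[0,e(\alpha)]\big)-\alpha\langle e(\alpha),v\rangle.
\]
This function is convex in $v$. It is continuous, because $\alpha\mapsto\alpha e(\alpha)$ is norm continuous. If $\rho=\|u\|$, its only minimizer subject to $(u,v)\in X$ is
\[
T(\alpha,\rho)=\sqrt{1-\rho^2}\,e(\alpha).
\]

\emph{Player 1.} Put $\kappa=0.99$, $\ell_0=0.1$, $\alpha_0=\kappa\ell_0$, $z=e_0/2$, and
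\[
Z=\{y\in U:|y-z|\le\tfrac14\},\qquad w(\sigma)=\kappa e_0+\sqrt{1-\kappa^2}\,e(\sigma).
\]
For all $y\in Z$ and $\sigma\in[0,1]$ we have
\begin{equation}\label{cap}
y_0\ge\tfrac14\quad\mbox{and}\quad\langle w(\sigma),y\rangle\ge\tfrac{\kappa}{4}-\sqrt{1-\kappa^2}>\ell_0.
\end{equation}
Given a parameter $\xi=(\alpha,\ell,\sigma)$ in $\Xi=[0,1]\times[0,\ell_0]\times[0,1]$, let $b=\ell w(\sigma)$, $\beta=(\alpha_0-\alpha)^+$ and $Z_b=\co(\{b\}\cup Z)$. The set $Z_b$ is compact. For $u\in U$ define
\[
\varphi_\xi(u)=\max\Big\{\dist(u,Z_b)+\beta\min\{\tfrac14,|u-z|\},\ \dist(u,[b,z]),\ (\alpha-\alpha_0)^+|u-b|\Big\}.
\]
This function is continuous in $(u,\xi)$. The sublevel set of its first term at a level $t\ge0$ is $\{u\in U:|u-z|\le t/\beta\}$ if $t<\beta/4$, and it is $\{u\in U:\dist(u,Z_b)\le t-\beta/4\}$ otherwise. Hence $\varphi_\xi$ is quasi-convex. Moreover, $\varphi_\xi$ is non-negative, it vanishes at $b$ or at $z$, all its zeros lie in $[b,z]$, and $\varphi_\xi(b)\le\beta/4$. For $\xi=0$ its only zero is $z$.

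For $(\alpha,\rho)\in[0,1]^2$ set
\[
\xi(\alpha,\rho)=\min\{1,2-2\rho\}\cdot\big(\alpha,\ \min\{\rho,\alpha/\kappa,\ell_0\},\ (\alpha-\kappa\rho)^+\big).
\]
The continuous map $T:[0,1]^2\to U$ vanishes exactly when $\alpha=0$ or $\rho=1$, and it is injective elsewhere. Where $T$ vanishes, so does $\xi(\cdot,\cdot)$. By compactness, $\xi(\cdot,\cdot)=F\circ T$ for a continuous map $F$ on $T([0,1]^2)$. Extend $F$ to a continuous map $U\to\Xi$ by Tietze's theorem, and put $\theta_1(u,v)=\varphi_{F(v)}(u)$.

\emph{There is no equilibrium.} Suppose that $(u,v)$ is one, and let $\alpha=u_0^+$ and $\rho=\|u\|$. Then $v=T(\alpha,\rho)$, and player 1 minimizes $\varphi=\varphi_{\xi(\alpha,\rho)}$. If $v=0$, then $u$ minimizes $\varphi_0$ on $U$. So $u=z$ and $v=T(\frac12,\frac12)\ne0$, which is absurd. Thus $\alpha=u_0>0$, and $u$ minimizes $\varphi$ on $\rho U$. If $\rho>\frac12$, this ball contains $[b,z]$, so $u\in[b,z]$ and $\rho\le\frac12$, again absurd.

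Hence $\rho\le\frac12$, and the parameter is $(\alpha,\ell,\sigma)$ with $\ell=\min\{\rho,\alpha/\kappa,\ell_0\}$ and $\sigma=(\alpha-\kappa\rho)^+$. Since $\|b\|\le\ell\le\rho$, we have $\varphi(u)\le\varphi(b)\le\beta/4$. If $\alpha>\alpha_0$, this gives $u=b$, and then $\alpha=\kappa\ell\le\alpha_0$. Therefore $\alpha\le\alpha_0<\frac14$. It follows that $u\notin Z$ and $\dist(u,Z_b)=0$, that is,
\[
u=(1-\lambda)b+\lambda y\quad\mbox{for some }y\in Z\mbox{ and }\lambda\in[0,1].
\]
Two cases remain, and both are impossible.
\begin{itemize}
\item If $\alpha\le\kappa\rho$, then $\sigma=0$, $\ell=\alpha/\kappa$ and $b=\alpha e_0$. Since $u_0=\alpha$, \eqref{cap} gives $\lambda=0$. So $\rho=\alpha\le\kappa\rho$, although $\rho>0$.
\item If $\alpha>\kappa\rho$, then $\sigma>0$, $\|w(\sigma)\|=1$ and $\ell=\rho<\ell_0$. By \eqref{cap}, $\rho\ge\langle w(\sigma),u\rangle\ge(1-\lambda)\rho+\lambda\ell_0$. So $\lambda=0$ and $\alpha=b_0=\kappa\rho$.\qedhere
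\end{itemize}
\end{proof}

We now show that any failure of the dilation property can be used in the same way. The rival can then be taken finite-dimensional.

\begin{theorem}\label{counter}
Let $C$ be a non-empty closed convex subset of a space, without the dilation property. Then there exist a non-empty compact convex set $X\subset C\times\R^2$ and continuous functions $\theta_1,\theta_2:C\times\R^2\to\R$ such that
\begin{enumerate}
\item $\theta_1(\cdot,v)$ is quasi-convex on $C$, for all $v\in\R^2$,
\item $\theta_2(u,\cdot)$ is linear, for all $u\in C$, and
\item the game has no generalized Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
After a translation, there is a disc $B\subset C$ such that every neighbourhood of $0$ contains some $e\in B$ with $-2e\notin C$. As $0\in C$, for each such $e$ there is a continuous linear functional $f$ with $f\ge-1$ on $C$ and $f(-2e)<-1$. By induction we obtain $e_k\in B$ and continuous linear functionals $f_k$, $k\ge1$, with
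\begin{equation}\label{data}
f_k\ge-1\mbox{ on }C,\qquad f_k(e_k)>\tfrac12,\qquad|f_j(e_k)|\le2^{-k}\mbox{ for }j<k.
\end{equation}
We write $u_j=f_j(u)$ and call these numbers the coordinates of $u$. By symmetry, $|u_j|\le1$ for $u\in B$. For a bounded sequence $(u_j)$, and in particular for $u\in\spn B$, define
\[
a(u)=u_1+\frac18\sum_{j\ge1}2^{-j}u_j,\qquad m(u)=\sup_ju_j^+,\qquad\psi(u)=|a(u)|+\frac18m(u).
\]
The function $a$ is linear and strictly increasing in each coordinate, and $\psi$ is sublinear. On $B$, the function $a$ is continuous, $\psi$ is lower semicontinuous, $|a|\le\frac98$ and $\psi\le\frac54$. Also,
\begin{equation}\label{threshold}
a(u)\ge\tfrac38\quad\mbox{whenever }u_1\ge\tfrac12\mbox{ and }u_j\ge-1\mbox{ for all }j.
\end{equation}
Put $z=e_1$ and $\kappa=a(z)/2\in(0,1)$.

\emph{Step 1.} There are $\ell_0\in(0,\frac18]$ and a path $w:[0,\infty)\to\ell_0^{-1}B$, with continuous coordinates, such that
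\begin{equation}\label{path}
a(w(\sigma))=\kappa\mbox{ for all }\sigma,\qquad\psi(w(0))<1,\qquad\psi(w(\sigma))=1\mbox{ for }\sigma>0.
\end{equation}
Let $e:(0,1]\to B$ be the piecewise affine path with nodes $e(1/k)=e_k$. By \eqref{data}, its coordinates tend to $0$ as $\sigma\to0$, and hence so does $a(e(\sigma))$. Consider a point $\lambda e_k+(1-\lambda)e_{k+1}$ of this path. If $\lambda\ge\frac14$, its $k$-th coordinate is at least $\frac18-2^{-k-1}$. If $\lambda\le\frac14$, its $(k+1)$-th coordinate is at least $\frac18$. Consequently, the path
\[
\tilde e(\sigma)=e(\sigma)-\frac{a(e(\sigma))}{a(z)}\,z\in4B
\]
has $a(\tilde e(\sigma))=0$, its coordinates tend to $0$ as $\sigma\to0$, and $m(\tilde e(\sigma))\ge\frac1{16}$ on some interval $(0,\sigma_0]$.

For $\sigma$ in this interval, the convex function $\mu\mapsto\psi(z/2+\mu\tilde e(\sigma))$, $\mu\ge0$, is smaller than $1$ at $0$ and is bounded below by $\frac18(\frac{\mu}{16}-\frac12)$. So it equals $1$ at exactly one point $\mu(\sigma)$, and $\mu(\sigma)\le136$. The expression is jointly continuous in $(\mu,\sigma)$, because $\psi$ is Lipschitz for the supremum norm of the coordinates. By uniqueness, $\mu(\cdot)$ is continuous. Put $w(0)=z/2$, $w(\sigma)=z/2+\mu(\sigma)\tilde e(\sigma)$ on $(0,\sigma_0]$, and $w(\sigma)=w(\sigma_0)$ for $\sigma\ge\sigma_0$. This path stays in a fixed multiple of $B$, has continuous coordinates and satisfies \eqref{path}.

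\emph{Step 2: the constraint and player 2.} We write $v=(s,t)$ and define
\[
X=\{(u,s,t):u\in B,\ 0\le t\le3,\ s^2\le(2-\psi(u))\,t\}.
\]
This set is non-empty. It is compact because $\psi$ is lower semicontinuous on $B$. It is convex because the geometric mean of the non-negative concave functions $2-\psi(u)$ and $t$ is concave. Let
\[
\theta_2(u,s,t)=t-2s\,a\big((\min\{u_j,1\})_{j\ge1}\big).
\]
Since $u_j\ge-1$ on $C$, this function is continuous on $C\times\R^2$. For $u\in B$, put $\alpha=a(u)$ and $\rho=\psi(u)$. If $(u,s,t)\in X$, then
\[
\theta_2(u,s,t)=t-2\alpha s\ge\frac{(s-(2-\rho)\alpha)^2}{2-\rho}-(2-\rho)\alpha^2,
\]
with equality only when $s^2=(2-\rho)t$. As $(2-\rho)\alpha^2<3$, the only best reply of player 2 is
\[
T(\alpha,\rho)=(2-\rho)(\alpha,\alpha^2).
\]

\emph{Step 3: player 1.} Put $\alpha_0=\kappa\ell_0<\frac18$, and let $\zeta$ be the sequence $(\frac12,-1,-1,\dots)$. Given $\xi=(\alpha,\ell,\sigma)$ in $\Xi=\R\times[0,\ell_0]\times[0,\infty)$, let $b=\ell w(\sigma)\in B$. For $u\in C$ define
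\begin{align*}
\Delta_\xi(u)&=\min_{0\le\lambda\le1}\ \sum_{j\ge1}2^{-j}\big((1-\lambda)b_j+\lambda\zeta_j-u_j\big)^+,\\
\omega_\xi(u)&=\sup_{j\ge1}\ 2^{-j}\min\{1,|u_j-b_j|\},\\
\varphi_\xi(u)&=\max\big\{\Delta_\xi(u),\ (\alpha-\alpha_0)^+\omega_\xi(u)\big\}-(\alpha_0-\alpha)^+\big(u_1-\tfrac12\big)^+.
\end{align*}
The $j$-th term of the series is at most $2^{1-j}$. So all three functions are continuous on $C\times\Xi$. The function $\omega_\xi$ is quasi-convex. The function $\Delta_\xi$ is convex, since the series is jointly convex in $(u,\lambda)$. Both vanish at $b$. Taking $\lambda=1$, we also see that $\Delta_\xi(u)=0$ for all $u\in C$ with $u_1\ge\frac12$.

It follows that $\varphi_\xi$ is quasi-convex on $C$. For $\alpha\ge\alpha_0$ it is a maximum of two quasi-convex functions. For $\alpha<\alpha_0$, its sublevel sets at non-negative levels are those of $\Delta_\xi$, and at negative levels they are intersections of $C$ with half-spaces.

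On the rectangle $Q=[-\frac98,\frac98]\times[0,\frac54]$ set
\[
\xi(\alpha,\rho)=\big(\alpha,\ \min\{\rho,\alpha^+/\kappa,\ell_0\},\ (\alpha-\kappa\rho)^+\big).
\]
The map $T:Q\to\R^2$ vanishes exactly when $\alpha=0$, and it is injective elsewhere. Since $\xi(0,\rho)=0$ for all $\rho$, compactness and Tietze's theorem give a continuous map $F:\R^2\to\Xi$ with $\xi(\cdot,\cdot)=F\circ T$ on $Q$. We put $\theta_1(u,v)=\varphi_{F(v)}(u)$.

\emph{Step 4: there is no equilibrium.} Suppose that $(u,v)$ is one, and let $\alpha=a(u)$ and $\rho=\psi(u)$. Then $v=T(\alpha,\rho)$, and player 1 minimizes $\varphi_\xi$, where $\xi=(\alpha,\ell,\sigma)=\xi(\alpha,\rho)$.

If $\alpha=0$, then $v=0$ and the feasible set of player 1 is $B$. By \eqref{threshold} we have $u_1<\frac12$, so $\varphi_\xi(u)\ge0$. But $\varphi_\xi(z)=-\alpha_0(z_1-\frac12)<0$, a contradiction.

Hence $\alpha\ne0$, and the feasible set of player 1 is $\{y\in B:\psi(y)\le\rho\}$. It contains $b$, because $\psi(b)\le\ell\le\rho$. Therefore $\varphi_\xi(u)\le\varphi_\xi(b)\le0$. If $\alpha>\alpha_0$, this gives $\omega_\xi(u)=0$, and then $\alpha=a(b)=\kappa\ell\le\alpha_0$. So $\alpha\le\alpha_0$. By \eqref{threshold} we have $u_1<\frac12$, and thus $\Delta_\xi(u)=0$. This means that, for some $\lambda\in[0,1]$,
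\begin{equation}\label{order}
u_j\ge(1-\lambda)b_j+\lambda\zeta_j\quad\mbox{for all }j.
\end{equation}
Since $a(\zeta)\ge\frac38$ and $\zeta_j\ge-1$, we deduce that
\begin{equation}\label{two}
\alpha\ge(1-\lambda)\kappa\ell+\tfrac38\lambda\qquad\mbox{and}\qquad m(u)\ge(1-\lambda)m(b)-\lambda.
\end{equation}

Suppose first that $\alpha\le\kappa\rho$. Then $\sigma=0$ and $\kappa\ell=\alpha^+<\frac38$. The first inequality in \eqref{two} forces $\lambda=0$ and $\alpha=\kappa\ell$, so $\ell>0$. Now $a(u)=a(b)$, and \eqref{order} shows that $u$ and $b$ have the same coordinates. By \eqref{path},
\[
\rho=\psi(b)=\ell\,\psi(w(0))<\ell\le\rho,
\]
a contradiction.

Suppose finally that $\alpha>\kappa\rho$. Then $\alpha>0$, $\sigma>0$ and $\ell=\rho<\ell_0\le\frac18$. By \eqref{path}, $\kappa\rho+\frac18m(b)=\psi(b)=\rho$. Hence \eqref{two} gives
\[
\rho=\alpha+\tfrac18m(u)\ge(1-\lambda)\rho+\tfrac14\lambda,
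\]
so $\lambda=0$ and $m(u)\ge m(b)$. But then $\rho=\alpha+\frac18m(u)>\kappa\rho+\frac18m(b)=\rho$, which is again a contradiction.
\end{proof}

\begin{remark}
The plane cannot be replaced by a line in Theorem \ref{counter}. Indeed, let $X\subset C\times\R$, so that $K_2$ is an interval. The sections $\{u:(u,t)\in X\}$ then depend continuously on $t\in K_2$: for lower semicontinuity, join a given point of $X$ to points of $X$ lying over the endpoints of $K_2$, as in \cite[Proposition 2.8]{CC-Rosen}. The maximum theorem and the Fan--Glicksberg theorem give $(u,t)\in X$ such that $u$ is optimal in its section and $t$ is optimal in the whole of $K_2$. This point is an equilibrium.
\end{remark}

The obstruction concerns exact equilibria only. Approximate ones exist on all strategy sets.

\begin{proposition}\label{approx}
For every quasi-convex Rosen game and every $\varepsilon>0$, there is $\hat x\in X$ such that $\theta_\nu(\hat x)\le\theta_\nu(z,\hat x^{-\nu})+\varepsilon$ for all $\nu\in N$ and $z\in X_\nu(\hat x)$.
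\end{proposition}
\begin{proof}
The compact set $\prod_\nu K_\nu$ carries the weak topology, so the losses are weakly uniformly continuous on it. Hence there are continuous linear maps $J_\nu$ from $E_\nu$ into Euclidean spaces such that $|\theta_\nu(y,x^{-\nu})-\theta_\nu(x)|<\varepsilon$ whenever $x\in X$, $y\in K_\nu$ and $\|J_\nu(y-x^\nu)\|<1$. By separation, there is a vector $n_{\nu,x}$ of norm at most $1$ such that $\langle n_{\nu,x},J_\nu(y-x^\nu)\rangle\le-1$ on the convex set $\{y\in K_\nu:\theta_\nu(y,x^{-\nu})\le\theta_\nu(x)-\varepsilon\}$. Let $\hat x$ be given by Proposition \ref{KKM} for $H(x,y)=\sum_\nu\langle n_{\nu,x},J_\nu(y^\nu-x^\nu)\rangle$. If a player $\mu$ gained more than $\varepsilon$ by moving to $y=(z,\hat x^{-\mu})\in X$, then for all $x\in X$ near $\hat x$ we would have
\[
H(x,y)\le-1+\sum_{\nu\ne\mu}\|J_\nu(\hat x^\nu-x^\nu)\|<0,
\]
which is impossible.
\end{proof}

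\subsection{Equivalence between Rosen's theorem and the dilation property}

We can now state the characterization.

\begin{theorem}\label{equivalence}
For a non-empty closed convex subset $C$ of a Hausdorff locally convex space, the following statements are equivalent.
\begin{enumerate}
\item $C$ has the dilation property.
\item Every quasi-convex Rosen game in which each strategy set is either $C$ or finite-dimensional has a generalized Nash equilibrium.
\item Every two-player quasi-convex Rosen game with $D_1=C$, $D_2=\R^2$, continuous losses and $\theta_2$ linear in its player's variable has a generalized Nash equilibrium.
\end{enumerate}
The same equivalences hold for projected solutions, with respect to any norm.
\end{theorem}
\begin{proof}
Statement 1 implies statement 2 by Proposition \ref{examples}, part 1, and Theorem \ref{existence}. Statement 3 is a particular case of statement 2, and it implies statement 1 by Theorem \ref{counter}. The last assertion holds because projected solutions and equilibria coincide.
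\end{proof}

Together with Proposition \ref{examples}, this settles the case of compact strategy sets, which is the setting of the classical existence theorems.

\begin{corollary}
A non-empty compact convex subset of a Hausdorff locally convex space satisfies the statements of Theorem \ref{equivalence} if, and only if, it is finite-dimensional. In particular, this applies to the non-empty bounded closed convex subsets of a reflexive Banach space, with the weak topology.
\end{corollary}

\section*{Conclusions}
For continuous quasi-convex losses and a compact convex shared constraint, the dilation property identifies the closed convex strategy sets on which Rosen's theorem holds against all finite-dimensional rivals. The theorem is true in any Hausdorff locally convex space when the losses are given on the whole space. It is false on every infinite-dimensional compact convex strategy set, although approximate equilibria still exist. Thus, unlike in the theorems of Nash and Debreu, it matters whether the losses remain continuous and quasi-convex at strategies that are never feasible.

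\end{document}
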